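# Concentration of Quadratic Form Statistics over Compact Groups with Application to Invariance Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** A random invariance test compares a quadratic form with its values along the orbit of a compact group. The sub-Gaussian exponent of such a form has order $n$ under rotations of $\mathbb R^n$, but only order one under reflections or permutations. We ask what the exponent is for the other closed subgroups of $O(n)$. For every connected semisimple group, in every representation, we prove a Hanson–Wright inequality with an explicit effective dimension, essentially the dual Coxeter number divided by the level. A converse determines the exponent of every connected group up to a logarithmic factor. For tensor products, tensor powers, exterior powers and spinors we obtain its exact order, which exceeds the Lipschitz bound by an unbounded factor. We also prove two gap theorems. An irreducible group that is not transitive on the sphere has exponent $O(\sqrt n)$, and a finite group has exponent $O(\log n)$. Both orders are attained.

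## 1 Introduction

Many tests of second order structure use a statistic $x^{\mathrm T}Ax$, with $A$ symmetric and the data scaled so that $x\in S^{n-1}$. If the null distribution is invariant under a closed group $\mathcal G\subset O(n)$, the statistic can be calibrated against
$$F(M)=(Mx)^{\mathrm T}A(Mx),$$
where $M$ is Haar distributed on $\mathcal G$. A tail bound for $F$ then gives a p-value without simulation.

Biswas and Kashlak (2026) carry out this program for three groups. Their sub-Gaussian exponent is proportional to $n$ for rotations and is constant for reflections and permutations. They observe that the argument for rotations does not transfer to the two finite groups. This raises a natural question: *which groups concentrate all quadratic forms, and at what rate?* In particular, could a better chosen finite group match $SO(n)$?

Let $\kappa(\mathcal G)$ be the largest $\kappa$ such that
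$$\mathbb P\big(|F(M)-\mathrm EF(M)|\ge t\big)\le 2e^{-\kappa t^2}\tag{1}$$
for all $t>0$, all $x\in S^{n-1}$ and all symmetric $A$ with operator norm $\|A\|\le1$. Theorems 2.1 and 2.4 estimate $\kappa$ from both sides for every connected group. Theorem 3.3 shows that the best attainable orders are $n$ for groups transitive on the sphere, $\sqrt n$ for other irreducible groups, and $\log n$ for finite groups.

The standard route to (1) is concentration of Lipschitz functions (Gromov and Milman, 1983; Meckes, 2019, Theorem 5.17). For the $k$th tensor power of an $m\times m$ Haar matrix, it gives an exponent of order $m/k^2$. This is the bound used in quantum query complexity (Kretschmer, 2021; Hhan, 2026, Lemma 2.2), where it also covers adaptive procedures that we do not consider. The order $m/k$ is known for the special vectors $x=y^{\otimes k}$; see, for example, Chen et al. (2026, Lemmas 3.7 and 3.8). We obtain it for all $x$.

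For a tensor product of $k$ independent vectors with independent sub-Gaussian coordinates, Vershynin (2020) obtains the order $m/k$; see also Bamberger et al. (2022). Fluctuations of the norm make this optimal in his setting. For $k$ independent rotations applied to an arbitrary tensor, we show that the exponent does not deteriorate with $k$ at all.

For finite groups, it is known that Haar measure on the unitary group can be matched only in low moments (Bannai et al., 2020), and that certain estimators based on the Clifford group have heavy tails (Helsen and Walter, 2023). Green (2020) bounds the width of an arbitrary finite orbit, which is a question about linear forms. We are not aware of an earlier bound on $\kappa$ covering all finite groups.

## 2 Quadratic Forms on Compact Groups

### 2.1 Effective Dimension

Throughout, $\mathcal G$ is a closed subgroup of $O(n)$ not contained in $\{\pm I\}$. The letters $c,C$ denote positive absolute constants, and $\asymp$ denotes equality up to such constants. Put $\mathcal E(A)=\mathrm E[M^{\mathrm T}AM]$, so that $\mathrm EF=x^{\mathrm T}\mathcal E(A)x$. If $\mathcal G$ is irreducible on $\mathbb R^n$, then $\mathcal E(A)=(\operatorname{tr}A/n)I$ for symmetric $A$.

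Hoeffding's lemma gives $\kappa(\mathcal G)\ge1/2$ for every group. For reflections and permutations this is the right order. In the first case, $x=(e_1+e_2)/\sqrt2$ and $A=e_1e_2^{\mathrm T}+e_2e_1^{\mathrm T}$ make $F$ a random sign. In the second, take $x=e_1$ and let $A$ project onto $\lfloor n/2\rfloor$ coordinates.

The Lie algebra of $\mathcal G$ consists of antisymmetric matrices and is the sum of its centre and its simple ideals. We use standard highest weight theory (Humphreys, 1972). Give each simple ideal $\mathfrak k$ the invariant inner product in which its highest root $\theta$ has $(\theta,\theta)=2$. Let $\delta$ be half the sum of its positive roots. The *dual Coxeter number* and the *level* of $\mathfrak k$ are
$$h=1+(\delta,\theta),\qquad \ell=\max_\lambda\,(\lambda,\theta),$$
where $\lambda$ runs over the highest weights of the irreducible $\mathfrak k$-modules $V_\lambda$ occurring in $\mathbb C^n$.

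For $\mathfrak{su}(m)$, $\mathfrak{sp}(m)$ and $\mathfrak{so}(m)$ (the last with $m\ge5$), $h$ equals $m$, $m+1$ and $m-2$, and the defining representation has level one. In general $r<h\le4r$, where $r$ is the rank. For connected semisimple $\mathcal G$, we define the *effective dimension*
$$N=N(\mathcal G)=1+\min_{\mathfrak k}\frac{h(\mathfrak k)}{4\,\ell(\mathfrak k)}.$$

### 2.2 Hanson–Wright Bound

**Theorem 2.1.** *Let $\mathcal G$ be connected and semisimple, let $x\in S^{n-1}$, and let $A$ be symmetric with $\|A\|\le1$. Put $v=\mathrm E\|AMx\|^2$. Then*
$$\log\mathrm E\,e^{s(F-\mathrm EF)}\le\frac{s^2v}{N-2s},\qquad 0\le s<N/2,\tag{2}$$
*and for $t>0$,*
$$\mathbb P(F-\mathrm EF\ge t)\le\exp\Big\{-\frac{Nt^2}{4(v+t)}\Big\}.\tag{3}$$
*In particular $\kappa(\mathcal G)\ge N/12$. The same conclusions, with the same $N$, hold for any closed group that contains $\mathcal G$ and has the same invariant quadratic forms.*

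For irreducible $\mathcal G$ we have $v=\operatorname{tr}(A^2)/n$. With $N$ replaced by $n$, (2) is then the familiar bound for $z^{\mathrm T}Az/n$ with $z$ standard Gaussian (Hanson and Wright, 1971; Laurent and Massart, 2000). The group enters only through $N$, which is unaffected by multiplicities and by the number of simple factors.

The proof replaces the Lipschitz constant by a pointwise comparison between the gradient of a form and the gradient of its matrix. Write $q_B(y)=y^{\mathrm T}By$ and $D_XB=BX-XB$, so that
$$\frac{d}{ds}\,q_B(e^{sX}y)\Big|_{s=0}=q_{D_XB}(y).$$
Let $\{X_a\}$ be the union of orthonormal bases of the simple ideals, and write $D_a=D_{X_a}$.

**Lemma 2.2.** *Let $\mathcal G$ be connected and semisimple. For every symmetric $B$ and $y\in S^{n-1}$,*
$$\frac N2\sum_a q_{D_aB}(y)^2\le\sum_a\|(D_aB)y\|^2 .$$

We combine this with interpolation along the heat flow, a method due to Bakry and Émery (1985). The matrix $\sum_a(D_aB)^2$ is a carré du champ of the kind used by Huang and Tropp (2021). Applying the flow to the *inverse* of the matrix bounds the Laplace transform by a harmonic mean.

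**Proposition 2.3.** *Let $\mathcal G$ be connected and semisimple. If $0\prec B\preceq I$ and $x\in S^{n-1}$, then*
$$\mathrm E\exp\{-Nq_B(Mx)\}\le\exp\{-N\,x^{\mathrm T}\mathcal E(B^{-1})^{-1}x\}.$$

All proofs are in the appendix.

### 2.3 Sharpness for Connected Groups

Call a simple ideal *small* if it is $\mathfrak{su}(2)$ and has level one. Such an ideal may act by quaternionic scalars and do no harm, as in the transitive group $Sp(m)Sp(1)\subset SO(4m)$. For a simple ideal of rank $r$, choose a highest weight $\lambda$ attaining its level. Let $b$ be the number of fundamental weights that appear in $\lambda$, and set
$$\beta=\min\{b,\,1+\log_2r\}.$$
Note that $\beta\le\ell$.

**Theorem 2.4.** *Let $\mathcal G$ be connected, and let $\mathcal H$ be the connected subgroup generated by its simple ideals that are not small.*

1. *If some quadratic form is invariant under $\mathcal H$ but not under $\mathcal G$, then $\kappa(\mathcal G)\asymp1$.*
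2. *Otherwise*
$$N(\mathcal H)/12\le\kappa(\mathcal G)\le C\beta N(\mathcal H),$$
*where $\beta$ belongs to an ideal attaining the minimum in $N(\mathcal H)$.*

## 3 Choosing a Group for Invariance Testing

### 3.1 Closed Form p-values for Arrays

**Corollary 3.1.** *Let $\mathcal G$ and $A$ be as in Theorem 2.1, and let $X\in S^{n-1}$ have a $\mathcal G$-invariant distribution. Put $t=X^{\mathrm T}(A-\mathcal E(A))X$ and $v=X^{\mathrm T}\mathcal E(A^2)X$. The right side of (3), read as $1$ when $t\le0$, is a valid p-value.*

Natural examples are arrays that are rotatable separately or jointly in their $k$ indices (Kallenberg, 2006). They correspond to the first two rows of the following table.

**Corollary 3.2.** *Let $m\ge5$. Uniformly in $m$ and $k$, the exponent $\kappa$ has the order shown in the last column.*

| Action | Order from Lipschitz concentration | Order of $\kappa$ |
|---|---|---|
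| $M_1\otimes\cdots\otimes M_k$, with $M_i\in SO(m)$ | $m/k$ | $m$ |
| $M^{\otimes k}$, with $M\in SO(m)$ | $m/k^2$ | $1+m/k$ |
| $SO(m)$ on $\bigwedge^k\mathbb R^m$, $1\le k\le m/2$ | $m/k$ | $m$ |
| $\mathrm{Spin}(m)$ on spinors | $1$ | $m$ |

A Hermitian form is a real quadratic form in twice the dimension, so Theorem 2.1 also covers unitary representations. The last row, for instance, gives tails $2e^{-cmt^2}$ for an arbitrary observable of norm one and an arbitrary initial state under a random fermionic Gaussian unitary on $m$ Majorana modes.

### 3.2 Gaps Below the Rotation Rate

**Theorem 3.3.** *Let $\mathcal G$ be a closed subgroup of $O(n)$ not contained in $\{\pm I\}$, connected or not.*

1. *If $\mathcal G$ is transitive on $S^{n-1}$, then $\kappa(\mathcal G)\asymp n$.*
2. *If $\mathcal G$ is irreducible and not transitive on $S^{n-1}$, then $\kappa(\mathcal G)\le C\sqrt n$. This order is attained by $SO(m)\otimes SO(m)$ with $n=m^2$.*
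3. *If $\mathcal G$ is finite, there are $x\in S^{n-1}$ and a symmetric $A$ with $\|A\|\le1$ such that*
$$\mathbb P(F-\mathrm EF\ge1/8)\ge n^{-C}.$$
*Hence $\kappa(\mathcal G)\le C\log n$. This order is attained by the real Clifford group with $n=2^m$.*

The first part is classical and is included for comparison. Irreducibility is needed in the second, since $SO(n-1)$, which acts on centred data, has exponent of order $n$.

**Remark 3.4.** The third part concerns bounds that hold for all $A$ and $x$. A finite subgroup designed for one statistic can still give an excellent test (Koning and Hemerik, 2023). The upper bounds in the second and third parts use the classification of finite simple groups, through Lemma A.3. No result of Section 2 does.

## 4 Summary of Results

For connected groups, concentration of quadratic forms is governed by the ratio of dual Coxeter number to level, and the resulting exponent can be far larger than Lipschitz concentration suggests. Among irreducible groups in high dimension, only those transitive on the sphere achieve the rate of $SO(n)$, and all others lose a factor of order at least $\sqrt n$. Finite groups can improve on reflections and permutations, but their worst case tails are never better than polynomial in $n$.

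We have not decided whether the factor $\beta$ in Theorem 2.4 is necessary, and we have not found the best exponent $C$ in the polynomial bound of Theorem 3.3.

## A Technical Results and Proofs

### A.1 Proofs from Section 2

**Proof of Lemma 2.2.** Both sides are sums over the simple ideals, so fix one ideal $\mathfrak k$ and let $\{X_a\}$ be its basis. The Casimir element $-\sum_aX_a^2$ acts on $V_\lambda$ as $c_\lambda=(\lambda,\lambda+2\delta)$, and on $\mathfrak k$ as $2h$. Consider the symmetric operator
$$\Omega=-\sum_a\operatorname{ad}X_a\otimes X_a\quad\text{on }\mathfrak k\otimes\mathbb R^n.$$
On $\mathfrak k_{\mathbb C}\otimes V_\lambda$ the Casimir element acts as $2h+c_\lambda+2\Omega$. Each irreducible constituent has highest weight $\lambda+\alpha$, with $\alpha$ a root or zero. On that constituent $\Omega+h$ equals
$$\tfrac12(c_{\lambda+\alpha}-c_\lambda)=(\lambda+\delta,\alpha)+\tfrac12(\alpha,\alpha).$$
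Since $|(\lambda+\delta,\alpha)|\le(\lambda+\delta,\theta)\le\ell+h-1$, we have $\|\Omega+h\|\le\ell+h$.

Let $Y\in\mathfrak k$ be a unit vector and put $\xi=Y\otimes y$. Antisymmetry of $X_a$ gives $\langle\Omega\xi,\xi\rangle=0$. Hence
$$\|\Omega\xi\|^2=\|(\Omega+h)\xi\|^2-h^2\le\ell(\ell+2h).\tag{4}$$

In the enveloping algebra, the elements $\sum_aX_a[X_a,Y]$ and $\sum_a[X_a,Y]X_a$ have sum $[\sum_aX_a^2,Y]=0$ and difference $\sum_a[X_a,[X_a,Y]]=-2hY$. The first therefore equals $-hY$. As $X\mapsto-D_X$ is a representation,
$$\sum_aD_aD_{[X_a,Y]}=hD_Y.\tag{5}$$

Put $w=\sum_aX_a\otimes(D_aB)y$. Then $\langle w,\xi\rangle=q_{D_YB}(y)$. For symmetric $S$ we have $\langle Sy,X_ay\rangle=\frac12q_{D_aS}(y)$, so (5) gives
$$\langle w,\Omega\xi\rangle=-\sum_a\langle(D_{[X_a,Y]}B)y,X_ay\rangle=-\frac h2\,q_{D_YB}(y).$$
Now set
$$\eta=\frac{h^2}{4\ell(\ell+2h)},\qquad\zeta=\xi-\frac{h}{2\ell(\ell+2h)}\,\Omega\xi.$$
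Then $\langle w,\zeta\rangle=(1+\eta)\,q_{D_YB}(y)$, and $\|\zeta\|^2\le1+\eta$ by (4). Cauchy–Schwarz yields $(1+\eta)\,q_{D_YB}(y)^2\le\|w\|^2$. Maximizing over $Y$ gives
$$(1+\eta)\sum_aq_{D_aB}(y)^2\le\sum_a\|(D_aB)y\|^2.$$
Finally, $\eta=\frac h{8\ell}-\frac h{8(\ell+2h)}\ge\frac h{8\ell}-\frac1{16}$, so $1+\eta\ge N/2$. ∎

**Proof of Proposition 2.3.** Let $\nu_t$ be the heat kernel measure on $\mathcal G$ with generator $\sum_aX_a^2$. It converges to Haar measure as $t\to\infty$. For smooth $f$ on $S^{n-1}$, put
$$P_tf(y)=\int f(gy)\,\nu_t(dg),\qquad\Delta f(y)=\sum_a\frac{d^2}{ds^2}f(e^{sX_a}y)\Big|_{s=0}.$$
Then $\partial_tP_tf=P_t\Delta f$. On quadratic forms, $\Delta q_S=q_{\mathcal LS}$ with $\mathcal L=\sum_aD_a^2$.

Define
$$R_t=e^{t\mathcal L}(B^{-1})=\int g^{\mathrm T}B^{-1}g\,\nu_t(dg)\succeq I,\qquad B_t=R_t^{-1}.$$
Each $D_a$ is a derivation, so $D_aB_t=-B_t(D_aR_t)B_t$ and
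$$D_a^2B_t=-B_t(D_a^2R_t)B_t+2(D_aB_t)R_t(D_aB_t).$$
Also $\partial_tB_t=-B_t(\mathcal LR_t)B_t$. Therefore
$$\mathcal LB_t-\partial_tB_t=2\sum_a(D_aB_t)R_t(D_aB_t)\succeq2\sum_a(D_aB_t)^2 .$$
For $f_t=\exp\{-Nq_{B_t}\}$, this and Lemma 2.2 give
$$\frac{(\Delta-\partial_t)f_t}{f_t}(y)\le-2N\sum_a\|(D_aB_t)y\|^2+N^2\sum_aq_{D_aB_t}(y)^2\le0 .$$
Thus $s\mapsto P_sf_{t-s}(x)$ is nonincreasing on $[0,t]$, and $P_tf_0(x)\le f_t(x)$. Let $t\to\infty$, and note that $R_t\to\mathcal E(B^{-1})$. ∎

**Proof of Theorem 2.1.** Fix $0\le s<N/2$ and put $\sigma=s/(N-s)<1$. The matrix
$$B=I-\frac sN(I+A)=\frac{N-s}N\,(I-\sigma A)$$
satisfies $0\prec B\preceq I$. With $T=\mathcal E((I-\sigma A)^{-1})$, Proposition 2.3 reads
$$\log\mathrm Ee^{sF}\le(N-s)\,x^{\mathrm T}(I-T^{-1})x .$$
We have $I-T^{-1}\preceq T-I$ and $(I-\sigma A)^{-1}\preceq I+\sigma A+\sigma^2A^2/(1-\sigma)$. Hence
$$\log\mathrm Ee^{sF}\le s\,\mathrm EF+\frac{s\sigma v}{1-\sigma}=s\,\mathrm EF+\frac{s^2v}{N-2s},$$
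which is (2).

If $v=0$, then $F=0$. Otherwise Markov's inequality with $s=Nt/(2(v+t))$ gives (3). Applying (3) to $\pm A$, and using $v\le1$ and $|F-\mathrm EF|\le2$, gives $\kappa\ge N/12$.

Finally, let $M'$ be an independent Haar element of a larger group with the same invariant forms. Then $MM'$ has the law of $M'$. Condition on $M'$ and apply the result at $M'x$. This changes neither $x^{\mathrm T}\mathcal E(A)x$ nor $v=x^{\mathrm T}\mathcal E(A^2)x$. ∎

For the converse results, define
$$p(\mathcal G)=\sup_{\|A\|\le1,\;x\in S^{n-1}}\mathbb P(F-\mathrm EF\ge1/8),\qquad\Lambda(\mathcal G)=\log\frac2{p(\mathcal G)}.$$
By (1), $\kappa(\mathcal G)\le64\Lambda(\mathcal G)$, so it suffices to bound $\Lambda$. We use the elementary criteria in Lemma A.2 below.

**Proposition A.1.** *Suppose that the Lie algebra of $\mathcal G$ has a simple ideal $\mathfrak k$ that is not small. Then*
$$\Lambda(\mathcal G)\le C\,(1+\beta h/\ell+\log J),$$
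*where $J=1$ if $\mathcal G$ is connected and $J=6n$ otherwise.*

*Proof.* Let $K$ be the connected subgroup with Lie algebra $\mathfrak k$, and let $\mathcal G_1$ be the product of $K$ and its centralizer in $\mathcal G$. The index of $\mathcal G_1$ is at most $J$, because $\mathcal G$ permutes at most $n$ simple ideals and $\mathfrak k$ has at most six outer automorphisms. Let $r$ be the rank of $\mathfrak k$.

Suppose first that $r<2000$. The span of $\{Y^2:Y\in\mathfrak k\}$ is $\mathcal G_1$-invariant and has bounded dimension. If $K$ fixed it pointwise, each $Y^2$ would be scalar on $V_\lambda$. The only weights of $V_\lambda$ would then be $\pm\lambda$, which forces $r=\ell=1$. This is excluded, so Lemma A.2(b) gives the claim. From now on $r\ge2000$, so $\mathfrak k$ is classical and has dimension $d\ge r^2$.

*Step 1: choosing part of the highest weight.* Write $\lambda=\sum_ja_j\omega_j$ in the standard numbering of the fundamental weights. In type A, reverse the numbering if necessary so that the indices $j\le(r+1)/2$ carry at least half of $\sum_ja_j$, and call these indices admissible. In types B, C and D, call all indices admissible. Since $(\omega_j,\theta)$ equals $1$ in type A and is at most $2$ otherwise, the admissible $a_j$ sum to at least $\ell/2$. The usual coordinates for the four root systems give
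$$(\omega_i,\omega_j)\ge i/8,\qquad(\omega_j,2\delta)\le2jr\qquad\text{for admissible }i\le j.$$

For some power of two $j_0$, the admissible coefficients with index in $[j_0,2j_0)$ have sum $L\ge\max\{1,\ell/(2\beta)\}$. Let $\mu$ be the corresponding part of $\lambda$. Both $\mu$ and $\lambda-\mu$ are dominant. Moreover $|\mu|^2\ge L^2j_0/8$ and $(\mu,2\delta)\le4Lj_0r$. Hence $Q=c_\mu/|\mu|^2$ satisfies
$$1\le Q\le1+32r/L\le\min\{33r,\;1+64\beta h/\ell\}.\tag{6}$$

*Step 2: a random form on $V_\mu$.* We let the simply connected cover of $K$ act on $V_\mu$. Let $u$ be a unit highest weight vector, and let $\tau$ denote normalized trace. For $Y\in\mathfrak k$, let $H_Y$ be the Hermitian operator such that $Y$ acts as $iH_Y$. By invariance, $\tau(H_Y^2)=c_\mu|Y|^2/d$. If $|Y|^2\le8d$, let $A_Y$ be the spectral projection of $H_Y$ onto eigenvalues of modulus at least $8\sqrt{c_\mu}$. Otherwise let $A_Y=0$. In both cases $\tau(A_Y)\le1/8$.

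Take $Y$ standard Gaussian and decompose it orthogonally as $Y=\gamma Y_1+Y_0$, where $Y_1$ is the unit Cartan element with $H_{Y_1}u=|\mu|u$. The standard normal variable $\gamma$ is independent of $Y_0$. Also $\mathrm E|Y_0|^2\le d$ and $\mathrm E\|H_{Y_0}u\|^2\le c_\mu$. By Markov's inequality, the event
$$12\sqrt Q\le\gamma\le13\sqrt Q,\qquad|Y_0|^2\le4d,\qquad\|H_{Y_0}u\|^2\le4c_\mu$$
has probability at least $e^{-CQ}$. On this event $|Y|^2\le4d+169Q\le8d$ by (6), and $\gamma|\mu|\ge12\sqrt{c_\mu}$. Therefore
$$\|(I-A_Y)u\|^2\le\frac{\|(H_Y-\gamma|\mu|)u\|^2}{16c_\mu}\le\frac14 .$$
The map $Y\mapsto A_Y$ is equivariant, and the law of $Y$ is invariant. By Fubini's theorem there is a fixed $Y$ such that, for Haar distributed $k$,
$$\mathbb P\big(\langle A_Yku,ku\rangle\ge3/4\big)\ge e^{-CQ}.\tag{7}$$

*Step 3: returning to $\mathbb C^n$.* Realize $V_\lambda$ as the submodule of $V_\mu\otimes V_{\lambda-\mu}$ generated by $z=u\otimes u'$, where $u'$ is a unit highest weight vector. Let $A'$ be the compression of $A_Y\otimes I$ to $V_\lambda$. Then $\langle A'kz,kz\rangle=\langle A_Yku,ku\rangle$. Averaging over $k$ and using Schur's lemma gives $\tau(A')=\tau(A_Y)\le1/8$.

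Let $A$ equal $A'\otimes I$ on the $\lambda$-isotypic component of $\mathbb C^n$ and zero on its orthogonal complement. Regard $z$ as a vector in one copy of $V_\lambda$. The $K$-average of $A$ has norm at most $1/8$, hence so does $\mathcal E(A)$. The centralizer of $K$ commutes with $A$, so (7) gives
$$\mathbb P\big(\langle AMz,Mz\rangle\ge3/4\big)\ge e^{-CQ}/J.$$
Lemma A.2(c) and (6) finish the proof. ∎

**Proof of Theorem 2.4.** The second part follows from Theorem 2.1 and Proposition A.1. For the first, decompose $\mathbb R^n$ into orthogonal irreducible $\mathcal G$-modules $W_i$, with projections $P_i$.

Suppose that two different small ideals act nontrivially on the same $W_i$. The products $Y_1Y_2$, with one factor from each ideal, are symmetric matrices. They span a nonzero invariant space of dimension at most nine, and each has average zero. Lemma A.2(b) gives $\Lambda\le C$.

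Otherwise each complex irreducible $\mathcal G$-module in $\mathbb C^n$ is a sum of at most two irreducible $\mathcal H$-modules, so each $W_i\otimes\mathbb C$ is a sum of at most four. Let $A$ be symmetric and invariant under $\mathcal H$ but not under $\mathcal G$. Some block $P_iAP_j+P_jAP_i$ has the same property. The $\mathcal H$-invariant symmetric matrices supported on $W_i+W_j$ form a space of dimension at most $64$. This space is $\mathcal G$-invariant because $\mathcal H$ is normal, and it is not fixed pointwise. Lemma A.2(b) again gives $\Lambda\le C$. ∎

### A.2 Proofs from Section 3

**Proof of Corollary 3.1.** By (3), the stated quantity is at least the exact randomization p-value $\mathbb P(q_A(MX)\ge q_A(X)\mid X)$, which is valid under invariance. ∎

**Proof of Corollary 3.2.** Every simple ideal is $\mathfrak{so}(m)$, with $h=m-2$. The levels in the four rows are $1$, $k$, at most $2$, and $1$. In the second row the level is attained by $k\omega_1$, where $\omega_1$ is the highest weight of the defining module, so $\beta=1$. In the other rows $\beta\le\ell\le2$. Apply Theorem 2.4. ∎

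**Proof of Theorem 3.3.** In bounded dimension, Lemma A.2(b) applied to all symmetric matrices gives $\Lambda\le C$. So assume $n\ge8$. If $\mathcal G$ is transitive, $Mx$ is uniform on the sphere, and the first part is Theorem 2.4 for $SO(n)$.

Restricting $\mathcal G$ to an invariant subspace cannot increase $p(\mathcal G)$. A finite group either has an irreducible summand of dimension at least two, or preserves two lines with different characters. In the latter case, restriction to their span gives $\Lambda\le C$. For both upper bounds we may therefore assume that $\mathcal G$ is irreducible and not transitive. Let $\mathcal G^0$ be its identity component.

*Case 1: every simple ideal is small.* This includes finite groups. Let $U\otimes W\subset\mathbb C^n$ be an isotypic component for $\mathcal G^0$, with $U$ irreducible. Then $U=(\mathbb C^2)^{\otimes j}$ with $0\le j\le\log_2n$, and $j=0$ if $\mathcal G$ is finite.

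The stabilizer of this component has index at most $n$. Its elements normalize the algebra $\operatorname{End}(U)\otimes I$, so they act as $g_U\otimes g_W$ with unitary factors determined up to phase. The classes of the $g_W$ form a finite subgroup of $PU(W)$, whose preimage in $SU(W)$ is finite. Apply Lemma A.3 three times, stopping if dimension one is reached. This gives a subgroup $\mathcal G_2\supset\mathcal G^0$ of index at most $n^C$ in $\mathcal G$ that preserves $U\otimes W'$, where $1\le\dim W'\le n/8$.

Every automorphism of $\mathfrak{su}(2)^j$ is inner up to a permutation of the summands. Hence $g_U$ maps product vectors to product vectors. Choose a unit product vector $u\in U$ and a unit vector $w\in W'$. Put $z=u\otimes w$ and $A=uu^*\otimes P_{W'}$, extended by zero. Irreducibility gives
$$\operatorname{Re}\mathcal E(A)=\frac{\operatorname{tr}A}n\,I\preceq I/8.$$
Conditionally on $M\in\mathcal G_2$, the law of $M$ is invariant under left multiplication by $\mathcal G^0$. So $\langle AMz,Mz\rangle$ is distributed as a product of $j$ independent uniform variables on $[0,1]$. This product is at least $1/2$ when each factor exceeds $1-1/(2j)$. Lemma A.2(c) gives
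$$p(\mathcal G)\ge\tfrac12\,n^{-C}(2j)^{-j},$$
with the last factor read as $1$ when $j=0$. Thus $\Lambda\le C\log n$ for finite groups, and $\Lambda\le C\sqrt n$ throughout this case.

*Case 2: some simple ideal is not small.* Let $K$ be its group and $r$ its rank. Since $\beta\le\ell$ and $h\le4r$, Proposition A.1 gives $\Lambda\le C(r+\log n)$. We may therefore assume that $r$ is large and $r\ge2\sqrt n$.

We use a standard consequence of Weyl's dimension formula: for a classical algebra of large rank $r$, the only nontrivial irreducible modules of dimension below $r^2/2$ are the defining module and its dual. So every nontrivial irreducible real $K$-submodule of $\mathbb R^n$ is a copy of the defining module $\mathbb R^m$, $\mathbb C^m$ or $\mathbb H^m$, with $m\ge r$. Fix one such submodule $W$. The group $K$ is transitive on its unit sphere.

We claim that $\dim W\le n/2$. Otherwise the fixed space of $K$ is $W^\perp$. A conjugate $K'\ne K$ in $\mathcal G$ would commute with $K$. It would act on $W$ by real, complex or quaternionic scalars, and hence trivially. This is impossible, as the fixed space of $K'$ has dimension $\dim W^\perp<n/2$. So $K$ is normal and $W$ is $\mathcal G$-invariant. Then $W=\mathbb R^n$ and $\mathcal G$ is transitive, a contradiction.

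The normalizer of $K$ in $\mathcal G$ has index at most $n$. It permutes the projections onto nontrivial irreducible $K$-submodules, isometrically in operator norm. Each such projection is $\phi\phi^{\mathrm T}$ for an isometry $\phi\in\operatorname{Hom}_K(W,\mathbb R^n)$, and this space has dimension at most $4n/r\le2\sqrt n$. Since $\|\phi\phi^{\mathrm T}-\psi\psi^{\mathrm T}\|\le2\|\phi-\psi\|$, the projections are covered by at most $33^{2\sqrt n}$ sets of diameter at most $1/4$. By Lemma A.2(a),
$$\mathbb P\big(\|M^{\mathrm T}P_WM-P_W\|\le1/4\big)\ge n^{-1}33^{-2\sqrt n}.$$
Take $A=P_W$ and $x\in W$. Then $F\ge3/4$ on this event, while $\mathrm EF=\dim W/n\le1/2$. Hence $\Lambda\le C\sqrt n$.

*Attainment.* For $m\ge5$, the group $SO(m)\otimes SO(m)$ is irreducible. It preserves the singular values of an $m\times m$ array, so it is not transitive. Corollary 3.2 gives $\kappa\asymp m=\sqrt n$.

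Every orbit of the real Clifford group on the unit sphere of $\mathbb R^{2^m}$ is a spherical 7-design, meaning that it averages polynomials of degree at most seven as the uniform measure does (Sidelnikov, 1999; Nebe et al., 2001). Consequently
$$\operatorname{Var}F=\frac{2\{\operatorname{tr}A^2-(\operatorname{tr}A)^2/n\}}{n(n+2)}\le\frac2n .$$
Put $\kappa=\frac18\log n$. Inequality (1) needs proof only when $t\le2$ and $\kappa t^2\ge\log2$. In that range, Chebyshev's inequality bounds the probability by
$$\frac2{nt^2}\le\frac{\log_2n}{4n}\le\frac2{\sqrt n}\le2e^{-\kappa t^2}.\qquad∎$$

### A.3 Technical Results

**Lemma A.2.**

(a) *Suppose a compact group acts continuously by isometries on a metric space covered by $L$ closed sets of diameter at most $\varepsilon$. A Haar element moves any given point by at most $\varepsilon$ with probability at least $1/L$. The unit sphere of a $d$-dimensional real normed space has such a cover with $L\le(1+4/\varepsilon)^d$.*

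(b) *Suppose a closed subgroup of index $J$ in $\mathcal G$ preserves a $d$-dimensional space of symmetric matrices under conjugation, without fixing it pointwise. Then $p(\mathcal G)\ge9^{-d}/J$.*

(c) *Let $A$ be Hermitian with $0\preceq A\preceq I$ and $\|\operatorname{Re}\mathcal E(A)\|\le1/8$, where real parts are taken entrywise. For every unit $z\in\mathbb C^n$,*
$$p(\mathcal G)\ge\tfrac12\,\mathbb P\big(\langle AMz,Mz\rangle\ge1/2\big).$$

*Proof.* (a) Let $z$ be the point and $M$ the Haar element. Some set of the cover contains $Mz$ with probability at least $1/L$. Choose $g$ with $gz$ in that set. Then $g^{-1}M$ is Haar distributed and moves $z$ by at most $\varepsilon$ on that event. The covering estimate is the usual volume bound.

(b) Subtract from a non-invariant element its average over the subgroup, and rescale. This gives $A$ in the space with $\|A\|=1$ and $\mathcal E(A)=0$. After a change of sign, $x^{\mathrm T}Ax=1$ for some unit $x$. By (a), $\|M^{\mathrm T}AM-A\|\le1/2$ with probability at least $9^{-d}/J$. On that event $F\ge1/2$.

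(c) The real symmetric matrix $B=(A+\bar A)/2$ satisfies $A/2\preceq B\preceq I$. So $\langle BMz,Mz\rangle$ has mean at most $1/8$ and is at least $1/4$ on the stated event. It is a convex combination of $q_B(Mx_1)$ and $q_B(Mx_2)$, where $x_1,x_2$ are unit vectors along the real and imaginary parts of $z$. On that event, at least one of these two forms exceeds its mean by $1/8$ or more. ∎

The last lemma uses the standard reduction of a primitive linear group to its minimal noncentral normal subgroups, as in Collins (2008) and Green (2020).

**Lemma A.3.** *For $d\ge2$, every finite group $\Gamma\subset U(d)$ has a subgroup of index at most $d^C$ that preserves a nonzero subspace of dimension at most $d/2$.*

*Proof.* If $\Gamma$ is reducible, take $\Gamma$ itself. If it is irreducible but imprimitive, take the stabilizer of a block. So assume that $\Gamma$ is primitive, and let $Z$ be its subgroup of scalars. By Clifford's theorem every normal subgroup acts isotypically. In particular, abelian normal subgroups lie in $Z$.

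It suffices to find $g\notin Z$ whose image in $\Gamma/Z$ has at most $d^C$ conjugates. Indeed, comparing determinants shows that each coset of $Z$ contains at most $d$ conjugates of $g$. The centralizer of $g$ then has index at most $d^{C+1}$, and it preserves the smallest eigenspace of $g$.

Let $P/Z$ be a minimal normal subgroup of $\Gamma/Z$, and suppose first that it is abelian. The centre of $P$ is $Z$, so every $g\in P\setminus Z$ is conjugate to $\zeta g$ for a scalar $\zeta\ne1$. Thus $g$ has trace zero. Coset representatives of $Z$ in $P$ are therefore orthogonal in the Hilbert–Schmidt inner product. This gives $|P/Z|\le d^2$, and any $g\in P\setminus Z$ will do.

Otherwise $P/Z=S^k$ with $S$ nonabelian simple. The group $[P,P]$ is a central product of $k$ quasisimple groups, and it acts isotypically. Its irreducible constituent is thus a tensor product of $k$ nontrivial modules. Hence $2^k\le d$, and $S$ has a nontrivial complex projective representation of degree at most $d$. As $\Gamma$ permutes the $k$ factors, it remains to find a nonidentity element of $S$ whose $\operatorname{Aut}(S)$-orbit has size at most $d^C$.

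Finitely many groups $S$ can be absorbed into $C$. By the classification of finite simple groups, two cases remain.

* The group $S$ is alternating of large degree $m$. Then $d\ge m-1$ (Schur, 1911), and the orbit of a 3-cycle has at most $m^3$ elements.
* The group $S$ is of Lie type and rank $r$ over $\mathbb F_q$. The bounds of Landazuri and Seitz (1974) on projective representations give $d\ge q^{cr}$. For exceptional types, $|\operatorname{Aut}(S)|\le q^C$. For classical types, the natural module has dimension $m\le Cr$ over $\mathbb F_q$ or $\mathbb F_{q^2}$. A long root element $u$ satisfies $\operatorname{rank}(u-I)\le2$, and there are at most $q^{8m}$ such matrices. Since $|\operatorname{Out}(S)|\le q^{Cr}$, the image of $u$ in $S$ has an orbit of size at most $q^{Cr}$.

In each case the orbit size is bounded by a fixed power of $d$. ∎
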